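\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Online Local Private Learning of a Static Parameter from a Changing Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private stochastic gradient descent estimates a fixed parameter from users who arrive one at a time and report once. Its estimation guarantees assume identically distributed users. We keep the parameter fixed but let the distribution change arbitrarily, even in response to the algorithm. Private SGD and its average are then inconsistent for every step-size sequence. We show that the root-$n$ rate can be recovered, in polynomial time and by changing only the server, whenever the expected losses are convex and symmetric about the parameter. No smoothness or curvature is needed. Up to logarithms, one algorithm has excess risk $d/(\eps\sqrt n)$ for regression and $d^{3/2}/(\eps\sqrt n)$ for general losses, where $d$ is the dimension and $\eps$ the privacy budget. For $n\eps^2\ge d^3$, the first rate is optimal among all one-pass private protocols, and the second among all that privatize a gradient. Since identically distributed users permit $\sqrt d/(\eps\sqrt n)$, a changing population multiplies the required number of users by $d$ and $d^2$, respectively. Without symmetry, gradient protocols can need exponentially many users, but a growth condition restores the regression rate for logistic and quantile models.
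\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each person randomizes their own record before anyone else sees it \citep{KLNRS}. Stochastic gradient descent fits this requirement well: the server announces a parameter value, and the next user returns a noisy gradient. For independent and identically distributed (i.i.d.) users and convex Lipschitz losses on the unit ball, this gives excess risk of order $\sqrt{d/N}$, where $N=n\eps^2$ \citep{DJW13}. \citet{Shi} analyze the last iterate (LDP-SGD) and the averaged iterate (LDP-ASGD) of this scheme. Their aim is to estimate a static parameter in real time, and to understand how the step size, the dimension and the budget affect the error.

The streams that motivate their work consist of hospital patients, loan applicants and new web users. Such streams are rarely i.i.d. A regression coefficient may well be static, but the covariates and the noise levels vary with the season and the source of the users. The server cannot repair this by shuffling, because it never holds the records. We ask whether the static parameter can still be learned in one pass, and at what cost.

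Regret bounds for private online learning \citep{vdH} do not answer this question. They say that the $i$th iterate suits the $i$th user, whereas an estimator must suit all users at once. The gap between the two is known as catastrophic forgetting, and it occurs even in noiseless linear regression \citep{Evron}. Non-interactive protocols avoid it because they ignore the order of arrival, and they work well for least squares. For general convex losses, however, the protocol of \citet{STU} has error about $N^{-1/(d+1)}$. For Lipschitz linear models, that of \citet{WGSX} needs exponentially many users in the inverse error, and \citet{DF} prove exponential lower bounds for non-interactive learning. The sharp theory of private regression with ill-conditioned designs in \citet{CLRS} assumes a fixed covariate distribution. For changing streams we know of no earlier root-$n$ bound on the excess risk with polynomial dependence on $d$, even for median regression with symmetric errors.

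Our contributions are the following.
\begin{enumerate}
\item We give a one-pass algorithm in which users do exactly what they do in LDP-SGD. If the expected losses are convex and symmetric about the parameter, its excess risk is at most $Cd^{3/2}\log^2 n/\sqrt N$ on every stream. The same algorithm attains $d$ in place of $d^{3/2}$ for regression, and $d^{1/2}$ for regression objectives without kinks.
\item We prove that all three exponents are sharp. The two regression bounds hold against every one-pass private protocol. The bound $d^{3/2}$ holds against every protocol that privatizes a gradient. A single change of distribution suffices.
\item We recover the fast rate $d/N$, up to logarithms, for symmetric regression objectives without kinks when only the pooled objective is strongly convex. We also show that a common minimizer alone is not enough for gradient protocols, and give a substitute for symmetry that covers logistic and quantile regression.
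\end{enumerate}

Our update is an online Newton step \citep{HAK} whose curvature matrix is estimated by Gaussian smoothing. This combination was used for bandit convex optimization by \citet{LG} and \citet{FHLM}. Confidence ellipsoids derived from online learners appear in \citet{Jun}, and storing curvature to prevent forgetting is the idea behind \citet{EWC}. What we add is a guarantee for the final estimate on all past objectives, together with matching lower bounds.

Section~\ref{sec:pre} defines the privacy model, and Section~\ref{sec:meth} describes the streams and the algorithm. Section~\ref{sec:thm} states the results, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $0<\eps\le1$, $n\ge3$, $N=n\eps^2$ and $L=\log n$. The parameter space $\Theta$ is the Euclidean unit ball of $\R^d$, and $\|u\|_V^2=u^\top Vu$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

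\begin{definition}[Private randomizer]
A Markov kernel $Q$ is $\eps$-private if it has one of the following properties.
\begin{itemize}
\item[(i)] Pure LDP: $Q(E\mid x)\le e^\eps Q(E\mid x')$ for all $x,x'$ and all events $E$.
\item[(ii)] Local Gaussian privacy \citep{DRS}: for all $x,x'$, testing $Q(\cdot\mid x)$ against $Q(\cdot\mid x')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\eps,1)$.
\end{itemize}
\end{definition}

All our results hold for each of the two notions.

\begin{definition}[One-pass protocol]
For $i=1,\dots,n$, the server selects an $\eps$-private randomizer using the earlier messages and its own randomness, and user $i$ applies it to their record $x_i$. The server then outputs $\hat\theta\in\Theta$. The protocol is first-order if the server also selects a point $\theta_i\in\R^d$ and the randomizer depends on $x_i$ only through the gradient $\nabla f(\theta_i,x_i)$ of the loss.
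\end{definition}

First-order protocols, studied by \citet{ACMT}, may clip, normalize, project or quantize the gradient in any adaptive way. The lower bounds use the following case of the contraction inequalities of \citet{DJW18} and \citet{DR}.

\begin{proposition}\label{prop:kl}
Let $P=(1-q)P_0+qP_1$ and $P'=(1-q)P_0+qP_1'$, where $q\le1/2$. If $Q$ is $\eps$-private, then $\KL(QP\,\|\,QP')\le24\eps^2q^2$.
\end{proposition}

\section{Methodology}\label{sec:meth}

Before user $i$ arrives, the environment chooses a distribution $P_i$, which may depend on everything that happened in rounds $1,\dots,i-1$. The record $x_i\sim P_i$ is then drawn independently of the fresh randomness that the server uses in round $i$. We write $E_{i-1}$ for expectation given the past and $P_i$. For a fixed $\theta^*\in\Theta$, put
\[
\Gamma_i(u)=E_{x\sim P_i}\{f(\theta^*+u,x)-f(\theta^*,x)\},\qquad
\Delta_n(\theta)=\frac1n\sum_{i=1}^n\Gamma_i(\theta-\theta^*).
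\]
Thus $\Delta_n$ is the excess risk on the pooled population. For i.i.d.\ users it is the usual excess risk.

\begin{condition}[Static parameter]\label{c:static}
Every $\Gamma_i$ is convex on $\R^d$ and minimized at $0$. The gradients satisfy $\|\nabla f(\theta,x)\|\le1$, and their mean under $P_i$ is a subgradient of $\Gamma_i$ at $\theta-\theta^*$.
\end{condition}

\begin{condition}[Symmetry]\label{c:sym}
$\Gamma_i(u)=\Gamma_i(-u)$ for all $i$ and $u$.
\end{condition}

These two conditions suffice for our main theorem. The next two describe subclasses on which the rate improves.

\begin{condition}[Regression]\label{c:reg}
Every $\Gamma_i$ is a mixture $\Gamma_i(u)=E\,\gamma(\ip au)$. Here $a$ is a random unit vector, and the profile $\gamma:\R\to[0,\infty)$ is a random convex $1$-Lipschitz function with $\gamma(0)=0$.
\end{condition}

\begin{condition}[No kink]\label{c:quad}
For some $K\ge1$, all profiles satisfy $\gamma(tv)\le Kt^2\gamma(v)$ for $|v|\le1$ and $0\le t\le1$.
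\end{condition}

\begin{example}[Robust regression]
Let $x=(a,b)$ and $f(\theta,x)=w(a)\rho(b-\ip a\theta)$, where $\rho$ is even, convex and $1$-Lipschitz and $0\le w(a)\|a\|\le1$. Suppose that $b-\ip a{\theta^*}$ is symmetric given $a$. Then Conditions~\ref{c:static}--\ref{c:reg} hold, whatever the covariates and the error distributions are. Up to scaling, this includes the Huber loss with Mallows weights of \citet{Shi} at a fixed scale parameter. For median regression with $\|a\|\le1$, Condition~\ref{c:quad} holds if each error density varies by at most a factor $K$ on $[-1,1]$.
\end{example}

\begin{example}[Vector responses]
Let $x=(A,b)$, where $A$ is a matrix with $\|A\|\le1$ and $b-A\theta^*$ is centrally symmetric given $A$. The loss $\rho(b-A\theta)$ satisfies Conditions~\ref{c:static} and~\ref{c:sym} for every even, convex, $1$-Lipschitz $\rho$. Spatial medians are a special case.
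\end{example}

These assumptions are not enough for LDP-SGD, which is the recursion $\theta_i=\theta_{i-1}-\eta_i\{\nabla f(\theta_{i-1},x_i)+\omega_i\}$ with independent privacy noise $\omega_i$.

\begin{proposition}\label{prop:sgd}
Consider Huber regression in $\R^2$ with standard normal errors. There is a design with one change point and a well-conditioned pooled covariance matrix with the following property. For every initial point, step-size sequence and fixed weighted average of the LDP-SGD iterates, the mean squared error is at least $1/2$ for some $\theta^*\in\Theta$.
\end{proposition}

Our algorithm can use any $\eps$-private randomizer that maps a vector $g$ with $\|g\|\le1$ to a message $Z$ satisfying
\begin{equation}\label{eq:rand}
EZ=g,\qquad \|\ip Zu\|_{\psi_2}\le C\|u\|/\eps\quad(u\in\R^d),
\end{equation}
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

\begin{example}[Randomizers]
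Let $\zeta\sim\mathcal N(0,I)$. For Gaussian privacy take $Z=g+2\zeta/\eps$. For pure LDP we use a variant of the sampler of \citet{DJW18}. Round $g$ to a random unit vector $\hat g$ with mean $g$. Let $\varsigma$ be the sign of $\ip\zeta{\hat g}$, flipped with probability $1/(1+e^\eps)$, and send $Z=\sqrt{\pi/2}\,\coth(\eps/2)\,\varsigma\zeta$.
\end{example}

Set $s=4\sqrt L$ and $\eta=c_0\eps/\sqrt{ndL}$, where $c_0$ is a sufficiently small universal constant. The server starts from $\mu_1=0$ and $V_1=I$. In round $i$ it draws $\xi_i\sim\mathcal N(0,I)$ and announces
\begin{equation}\label{eq:query}
\theta_i=\mu_i+sV_i^{-1/2}\xi_i .
\end{equation}
The user returns a privatized version $Z_i$ of $\nabla f(\theta_i,x_i)$, and the server computes
\begin{equation}\label{eq:update}
\hat H_i=\frac{Z_i\xi_i^\top V_i^{1/2}+V_i^{1/2}\xi_iZ_i^\top}{2s},\qquad
V_{i+1}=V_i+\eta\hat H_i,\qquad
\mu_{i+1}=\mu_i-\eta V_i^{-1}Z_i .
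\end{equation}
The estimate after $k$ users is
\[
\hat\theta_k=\operatorname*{argmin}_{\theta\in\Theta}\|\theta-\mu_{k+1}\|_{V_{k+1}} .
\]
If $V_{i+1}\succeq I/2$ ever fails, the server stops and outputs $0$. This is a one-pass first-order protocol, so it is $\eps$-private for every user. It needs $O(d^2)$ memory and $O(d^3)$ operations per user.

The matrix $V_i$ defines an ellipsoid around $\mu_i$ that contains $\theta^*$, and \eqref{eq:query} explores a somewhat larger region. If $\Gamma_i$ is large somewhere in the ellipsoid, the exploration detects curvature and the ellipsoid shrinks. The total shrinkage is limited, so most $\Gamma_i$ are small on their whole ellipsoid, and hence at every later estimate. Symmetry ensures that such wide exploration does not bias the gradient.

\section{Theoretical properties}\label{sec:thm}

\subsection{Strongly convex objectives}

We begin with the most regular case, where the ellipsoid need not move. Announce $\theta_i=s\xi_i$, and let $\tilde\theta$ minimize $\|\hat\Psi(\theta)\|$ over $\Theta$, where
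\[
\hat\Psi(\theta)=\frac1n\sum_{i=1}^nw_i(\theta)Z_i,\qquad
w_i(\theta)=\min\Big\{3,\ \exp\Big(\frac{\ip{\xi_i}\theta}{s}-\frac{\|\theta\|^2}{2s^2}\Big)\Big\}.
\]
The weights recenter the queries at $\theta$ after the users have left.

\begin{theorem}\label{thm:strong}
Assume Conditions~\ref{c:static}--\ref{c:quad} and $n\ge dL$. With probability at least $1-1/n$,
\[
\Delta_n(\tilde\theta)\le CKL\sqrt{d/N}\;\|\tilde\theta-\theta^*\|.
\]
On this event, if $\Delta_n(\theta)\ge m\|\theta-\theta^*\|^2$ on $\Theta$, then $\|\tilde\theta-\theta^*\|^2\le CK^2dL^2/(m^2N)$.
\end{theorem}

Strong convexity is required only of the pooled objective. Each $\Gamma_i$ may be flat in all but one direction, as in Proposition~\ref{prop:sgd}.

\subsection{Non-strongly convex objectives}

The next theorem is our main result. It assumes nothing about the smoothness or curvature of the objectives, or about how often or how much they change.

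\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:static} and~\ref{c:sym} and $n\ge dL$. With probability at least $1-1/n$, the algorithm \eqref{eq:query}--\eqref{eq:update} satisfies, for all $k\le n$ simultaneously,
\[
\|\mu_{k+1}-\theta^*\|_{V_{k+1}}\le2,\qquad
\frac1n\sum_{i=1}^k\Gamma_i(\hat\theta_k-\theta^*)\le\frac{C\,r_d\,L^2}{\sqrt N},
\]
where
\[
r_d=\begin{cases}
d^{3/2}&\text{in general},\\
d&\text{under Condition~\ref{c:reg}},\\
Kd^{1/2}&\text{under Conditions~\ref{c:reg} and~\ref{c:quad}}.
\end{cases}
\]
In particular, $E\Delta_n(\hat\theta_n)\le Cr_dL^2/\sqrt N$.
\end{theorem}

\begin{remark}
The tuning depends only on $n$, $d$ and $\eps$, so the server need not know which case holds. The first inequality gives confidence ellipsoids for $\theta^*$ that are valid at all times up to $n$, without any estimate of an error density.
\end{remark}

None of the three powers of $d$ can be lowered. Call a stream a \emph{two-cohort stream} if its first $\lfloor n/2\rfloor$ records are i.i.d.\ from one distribution and the others are i.i.d.\ from a second, both fixed in advance.

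\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $N\ge d^3$.
\begin{itemize}
\item[(a)] For every one-pass protocol for median regression, some two-cohort stream satisfying Conditions~\ref{c:static}--\ref{c:quad} with $K=1$ has $E\Delta_n(\hat\theta)\ge c\,d^{1/2}/\sqrt N$.
\item[(b)] For every one-pass protocol for median regression, some two-cohort stream satisfying Conditions~\ref{c:static}--\ref{c:reg} has $E\Delta_n(\hat\theta)\ge c\,d/\sqrt N$.
\item[(c)] There is a loss such that, for every first-order protocol, some two-cohort stream satisfying Conditions~\ref{c:static} and~\ref{c:sym} has $E\Delta_n(\hat\theta)\ge c\,d^{3/2}/\sqrt{NL}$.
\end{itemize}
\end{theorem}

\begin{remark}
With i.i.d.\ users from the same pooled populations, projected LDP-ASGD has excess risk $O(\sqrt{d/N})$. The extra factors in (b) and (c) are therefore caused by the order of arrival. In (b), the first cohort constrains $\theta^*$ to a subspace, and the second reveals which point of it matters. The server must then have learned about $d^2$ numbers in order to estimate $d$. In (c), the first cohort also has a steep direction that gradient queries cannot find.
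\end{remark}

\subsection{Objectives without symmetry}

Condition~\ref{c:sym} cannot simply be removed from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:asym}
Let $d\ge2$. There is a convex loss such that, for every first-order protocol, some two-cohort stream satisfying Condition~\ref{c:static} has $E\Delta_n(\hat\theta)\ge1/12-ne^{-d/800}$.
\end{proposition}

For regression, symmetry can be replaced by a condition that excludes flat regions.

\begin{condition}[Two-sided growth]\label{c:grow}
For some $K'\ge1$, all profiles satisfy $\gamma(v)/v^2\le K'\gamma(u)/u^2$ whenever $|v|\ge|u|>0$.
\end{condition}

This holds whenever each profile is comparable to a rescaling of $\min(u^2,|u|)$. One example is logistic regression with Mallows weights, where $K'$ depends only on a bound for the true log-odds. Another is quantile regression with error densities that are bounded above, and bounded below near zero.

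We modify the algorithm in two ways. The user spends budget $\eps/2$ on $Z_i$ and budget $\eps/2$ on a privatized version $Z_i'$ of $\nabla f(\mu_i,x_i)$. With $\lambda=1/(4K')$, the server updates
\begin{equation}\label{eq:update2}
V_{i+1}=V_i+\lambda\eta\hat H_i,\qquad \mu_{i+1}=\mu_i-\eta V_i^{-1}Z_i'.
\end{equation}

\begin{theorem}\label{thm:asym}
Assume Conditions~\ref{c:static}, \ref{c:reg} and~\ref{c:grow} and $n\ge dL$. The conclusions of Theorem~\ref{thm:main} hold for the modified algorithm with $r_d=K'd$. If Condition~\ref{c:quad} also holds, they hold with $r_d=KK'd^{1/2}$.
\end{theorem}

\subsection{Summary of theoretical results}

Table~\ref{tab} expresses the results as numbers of users.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Symmetric objectives & i.i.d.\ stream & Changing stream & Optimal among\\
\midrule
Regression, no kink & $d/(\eps\alpha)^2$ & $d/(\eps\alpha)^2$ & all one-pass protocols\\
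Regression & $d/(\eps\alpha)^2$ & $d^2/(\eps\alpha)^2$ & all one-pass protocols\\
General convex & $d/(\eps\alpha)^2$ & $d^3/(\eps\alpha)^2$ & first-order protocols\\
\bottomrule
\end{tabular}
\caption{Users needed for excess risk $\alpha$, up to logarithms and with $K$ fixed. The i.i.d.\ column is the guarantee of projected LDP-ASGD. The lower bounds for changing streams apply when $N\ge d^3$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

Root-$n$ private learning in one pass does not require identically distributed users. It is enough that their objectives be convex and symmetric about a common parameter. The price is a power of the dimension, which we have determined up to logarithms.

Three questions remain open. For general symmetric losses and protocols that use more than a gradient, our bounds place the exponent of $d$ only between $1$ and $3/2$. The proof of Theorem~\ref{thm:lower}(c) uses the requirement $\hat\theta\in\Theta$, and we do not know whether estimates of much larger norm can do better. Finally, we have not determined the regression rates when $N<d^3$.

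\appendix
\section{Proofs of the upper bounds}

We use Bernstein's inequality for martingales in the following form. If the adapted variables $Y_i$ have conditional sub-exponential norms at most $b$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\max_{k\le n}\Big|\sum_{i\le k}(Y_i-E_{i-1}Y_i)\Big|\le Cb(\sqrt{nt}+t).
\end{equation}
We always take $t\le CdL\le Cn$, so the right side is at most $Cb\sqrt{nt}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms, whether or not the factors are independent. We write $\varphi$ for the standard normal density.

\subsection{Gaussian smoothing}

\begin{lemma}\label{lem:smooth}
Let $\Gamma\ge0$ be convex and $1$-Lipschitz with $\Gamma(0)=0$. Let $V\succeq I/2$ and $G(y)=E\Gamma(y+sV^{-1/2}\xi)$, where $\xi\sim\mathcal N(0,I)$. Suppose that $\|e\|_V\le2$ and $\|u\|_V\le3$, and put $H=\nabla^2G(e)$.
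\begin{itemize}
\item[(a)] If $\Gamma$ is even, then $e^\top He\le2\ip{\nabla G(e)}e+5s/n^2$.
\item[(b)] If $\Gamma$ is even, then $\Gamma(u)\le Cs\tr(V^{-1}H)$.
\item[(c)] Under Condition~\ref{c:reg}, $\Gamma(u)\le Cs\{\tr(V^{-1}H)\;u^\top Hu\}^{1/2}$.
\item[(d)] Under Conditions~\ref{c:reg} and~\ref{c:quad}, $\Gamma(u)\le CKs\,u^\top Hu$.
\item[(e)] Under Conditions~\ref{c:reg} and~\ref{c:grow}, $e^\top He\le8K'\Gamma(e)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Gamma_0(y)=\Gamma(sV^{-1/2}y)$, which is $\sqrt2s$-Lipschitz, and $G_0(y)=E\Gamma_0(y+\xi)$. Let $x=V^{1/2}e/s$ and $x'=V^{1/2}u/s$. Then $r=\|x\|\le2/s\le1/2$ and $\|x'\|\le3/s\le1$.

(a) Assume $r>0$, and let $\psi(t)=G_0(tx/r)$. Integrating first over the component of $\xi$ orthogonal to $x$ shows that $\psi$ is the convolution of $\varphi$ with an even, convex, $\sqrt2s$-Lipschitz function on $\R$. The second derivative of that function is an even measure $\nu$ of mass at most $2\sqrt2s$. Hence
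\[
\psi''(t)=\int\varphi(y-t)\,\nu(dy)=\exp(-t^2/2)\int\cosh(ty)\varphi(y)\,\nu(dy).
\]
Since $\psi'(0)=0$, we get $\psi'(r)\ge r\exp(-r^2/2)\psi''(0)$. Splitting the integral at $|y|=1/r$ gives
\[
\psi''(r)\le\cosh(1)\exp(-r^2/2)\psi''(0)+2\sqrt2s\,\varphi(1/r-r)\le2\psi'(r)/r+5s\exp(-s^2/8).
\]
Now use $e^\top He=r^2\psi''(r)$, $\ip{\nabla G(e)}e=r\psi'(r)$ and $\exp(-s^2/8)=n^{-2}$.

(b) The distributional Laplacian of $\Gamma_0$ is an even nonnegative measure. The same symmetrization, now in $\R^d$, gives
\[
s^2\tr(V^{-1}H)=\tr\nabla^2G_0(x)\ge\exp(-r^2/2)\tr\nabla^2G_0(0).
\]
By Stein's identity and convexity, $\tr\nabla^2G_0(0)=E\ip{\nabla\Gamma_0(\xi)}\xi\ge E\Gamma_0(\xi)$. Assume $u\ne0$ and let $w=x'/\|x'\|$. Jensen's inequality, evenness and convexity give
\[
E\Gamma_0(\xi)\ge E\Gamma_0(\ip\xi ww)\ge0.3\,\Gamma_0(w)\ge0.3\,\Gamma_0(x')/\|x'\|\ge0.1\,s\,\Gamma(u).
\]

(c) Fix a component $(a,\gamma)$ of the mixture. Put $\sigma=s\|a\|_{V^{-1}}$, $t=\ip ae$ and $t'=\ip au$, so that $|t|,|t'|\le\sigma\le\sqrt2s$. Then $H=E[\kappa aa^\top]$, where
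\[
\kappa=\frac1\sigma\int\varphi\Big(\frac{y-t}\sigma\Big)\gamma''(dy)\ge\frac{\varphi(2)}\sigma\,\gamma''([-\sigma,\sigma]).
\]
Because $0$ minimizes $\gamma$, all its slopes on $[-\sigma,\sigma]$ are at most $\gamma''([-\sigma,\sigma])$ in absolute value. Therefore
\begin{equation}\label{eq:ridge}
\gamma(y)\le C\kappa\sigma|y|\qquad(|y|\le\sigma).
\end{equation}
Take $y=t'$, average over the mixture, and apply the Cauchy--Schwarz inequality with $E\kappa\sigma^2=s^2\tr(V^{-1}H)$ and $E\kappa t'^2=u^\top Hu$.

(d) If $|t'|\ge1$, then \eqref{eq:ridge} gives $\gamma(t')\le Cs\kappa t'^2$. Otherwise let $v$ have the sign of $t'$ and absolute value $\min(1,\sigma)$. Condition~\ref{c:quad} and \eqref{eq:ridge} give
\[
\gamma(t')\le K(t'/v)^2\gamma(v)\le CK\kappa t'^2\sigma/|v|\le CKs\kappa t'^2.
\]
Average over the mixture.

(e) Let $t\ne0$ and $\zeta\sim\mathcal N(0,1)$. Convexity and Condition~\ref{c:grow} give
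\[
\gamma(t+\sigma\zeta)\le\max_\pm\gamma(\pm\sigma(1+|\zeta|))\le K'\sigma^2(1+|\zeta|)^2\gamma(t)/t^2.
\]
Since $\kappa=\sigma^{-2}E[(\zeta^2-1)\gamma(t+\sigma\zeta)]$ and $E\zeta^2(1+|\zeta|)^2\le8$, we obtain $\kappa t^2\le8K'\gamma(t)$. Average over the mixture.
\end{proof}

\subsection{The trajectory of the algorithm}

We analyze \eqref{eq:update2} for any $\lambda\in(0,1]$. The original algorithm is the case $\lambda=1$ and $Z_i'=Z_i$. Let $e_i=\mu_i-\theta^*$, let $G_i$ be the smoothing of $\Gamma_i$ in Lemma~\ref{lem:smooth} with $V=V_i$, and put $H_i=\nabla^2G_i(e_i)\succeq0$. By \eqref{eq:rand} and Stein's identity,
\begin{equation}\label{eq:stein}
E_{i-1}Z_i=\nabla G_i(e_i),\qquad E_{i-1}\hat H_i=H_i,\qquad\|H_i\|\le\|V_i\|^{1/2}/s .
\end{equation}

\begin{lemma}\label{lem:traj}
Let $n\ge dL$. Suppose that, whenever $V_i\succeq I/2$ and $\|e_i\|_{V_i}\le2$,
\begin{equation}\label{eq:drift}
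\lambda\,e_i^\top H_ie_i\le2\ip{E_{i-1}Z_i'}{e_i}+5s/n^2 .
\end{equation}
Then with probability at least $1-1/n$, the following hold for all $i\le k\le n$:
\begin{gather}
V_{k+1}\succeq V_i/2,\qquad\|e_{k+1}\|_{V_{k+1}}\le2,\label{eq:t1}\\
\lambda\eta\sum_{j\le k}H_j\preceq CL\,V_{k+1},\qquad
\lambda\eta\sum_{j\le k}\tr(V_j^{-1}H_j)\le CdL.\label{eq:t2}
\end{gather}
\end{lemma}

\begin{proof}
Let $T$ be the first $i\le n+1$ at which $V_i\succeq I/2$ or $\|e_i\|_{V_i}\le2$ fails, with $T=\infty$ if there is none. The event $\{i<T\}$ is determined before round $i$. All rounds considered below precede $T$; formally, we multiply each increment by the indicator of this event. The constants $C$ do not depend on $c_0\le1$, and we choose them so that the exceptional events have total probability at most $1/n$.

\emph{Step 1: single increments.} Put $v_i=V_i^{1/2}e_i$. Sub-Gaussian tail bounds and a union bound give, for all $i<T$,
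\begin{equation}\label{eq:size}
\|\xi_i\|,\ \eps\|Z_i\|,\ \eps\|Z_i'\|\le C\sqrt{dL},\qquad
|\ip{\xi_i}{v_i}|,\ \eps|\ip{Z_i}{e_i}|\le C\sqrt L .
\end{equation}
Write $V_{i+1}=V_i^{1/2}(I+B_i)V_i^{1/2}$, where $B_i=\lambda\eta V_i^{-1/2}\hat H_iV_i^{-1/2}$. For small $c_0$, \eqref{eq:size} implies
\begin{equation}\label{eq:B}
\|B_i\|_F\le\frac{\sqrt2\eta}{s}\|Z_i\|\|\xi_i\|\le Cc_0\sqrt{\frac dn}\le\frac12,\qquad
\|B_iv_i\|\le\frac{Cc_0}{\sqrt n}.
\end{equation}
It also implies $\|V_{i+1}\|\le\|V_i\|+\|V_i\|^{1/2}$. Hence $0\prec V_{i+1}\preceq(i+1)^2I\preceq4n^2I$.

\emph{Step 2: the matrices almost increase.} Take a $10^{-3}n^{-2}$-net of the unit sphere with at most $\exp(CdL)$ points. For $u$ in the net, put $h_i=u^\top V_iu$ and
\[
b_i=\frac{h_{i+1}-h_i}{h_i}=\frac{\lambda\eta}{s}\cdot\frac{\ip{Z_i}u}{\sqrt{h_i}}\cdot\frac{\ip{\xi_i}{V_i^{1/2}u}}{\sqrt{h_i}} .
\]
This variable has conditional sub-exponential norm at most $C\eta/\eps$ and conditional mean $\lambda\eta\,u^\top H_iu/h_i\ge0$. Apply \eqref{eq:bern} with $t=CdL$ to $b_i$ and to $|b_i|$. For all $u$ in the net, the partial sums of $b_i-E_{i-1}b_i$ are at most $Cc_0$ in absolute value, and $\sum|b_i|\le Cc_0\sqrt{n/d}$. Since $|b_i|\le\|B_i\|$, \eqref{eq:B} gives $\sum b_i^2\le Cc_0^2$. For small $c_0$ and all $i\le k<T$, it follows that
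\[
\Big|\log\frac{h_{k+1}}{h_i}-\lambda\eta\sum_{j=i}^k\frac{u^\top H_ju}{h_j}\Big|\le0.1 .
\]
Thus $h_{k+1}\ge0.9h_i$. Taking $i=1$ and using $h_j\le h_{k+1}/0.9$ and $h_{k+1}\le4n^2$, we also get $\lambda\eta\sum_{j\le k}u^\top H_ju\le CLh_{k+1}$.

The matrices $V_i$, $V_{k+1}$ and $\lambda\eta\sum_{j\le k}H_j$ have norm at most $4n^2$, by Step~1 and \eqref{eq:stein}. Passing from the net to the sphere therefore gives
\[
V_{k+1}\succeq0.9V_i-0.01I\succeq V_i/2,
\]
and also the first inequality in \eqref{eq:t2}. In particular $V_{k+1}\succeq I/2$.

\emph{Step 3: the parameter stays in the ellipsoid.} Put $y_i=\eta V_i^{-1/2}Z_i'$, so that $\|y_i\|\le Cc_0/\sqrt n$. Then
\[
\|e_{i+1}\|_{V_{i+1}}^2=(v_i-y_i)^\top(I+B_i)(v_i-y_i)=\|e_i\|_{V_i}^2+Y_i+y_i^\top(I+B_i)y_i-2y_i^\top B_iv_i,
\]
where
\[
Y_i=-2\eta\ip{Z_i'}{e_i}+\frac{\lambda\eta}s\ip{Z_i}{e_i}\ip{\xi_i}{v_i}.
\]
By \eqref{eq:B}, the last two terms of the expansion are at most $Cc_0^2/n$. By \eqref{eq:stein} and \eqref{eq:drift}, $E_{i-1}Y_i\le5\eta s/n^2$. The conditional sub-exponential norm of $Y_i$ is at most $C\eta/\eps$. Hence \eqref{eq:bern} with $t=CL$ gives
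\[
\|e_{k+1}\|_{V_{k+1}}^2\le1+Cc_0\le4\qquad(k<T).
\]
If $T$ were finite, this and Step~2 with $k=T-1$ would contradict its definition. So $T=\infty$, and \eqref{eq:t1} holds.

\emph{Step 4: the total curvature.} Since $\|B_i\|\le1/2$, we have $\log\det(I+B_i)\ge\tr B_i-\|B_i\|_F^2$. Summing and using Step~1,
\[
\sum_{i\le k}\tr B_i\le\log\det V_{k+1}+Cd\le CdL .
\]
The variable $\tr B_i=(\lambda\eta/s)\ip{V_i^{-1/2}Z_i}{\xi_i}$ has conditional mean $\lambda\eta\tr(V_i^{-1}H_i)$ and conditional sub-exponential norm at most $Cd\eta/\eps$. By \eqref{eq:bern} with $t=CL$, replacing these variables by their conditional means changes the sum by at most $C\sqrt d$. This proves the second inequality in \eqref{eq:t2}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:strong}, \ref{thm:main} and~\ref{thm:asym}}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $G_i$ be the smoothing of $\Gamma_i$ with $V=I$, and put $\Psi(\theta)=n^{-1}\sum_i\nabla G_i(\theta-\theta^*)$. Symmetry gives $\Psi(\theta^*)=0$.

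Before truncation, $w_i(\theta)$ is the likelihood ratio of $\mathcal N(\theta/s,I)$ to $\mathcal N(0,I)$. Under the former law this ratio exceeds $3$ with probability at most $\exp(-s^2/2)=n^{-8}$. Hence
\[
\|E_{i-1}w_i(\theta)Z_i-\nabla G_i(\theta-\theta^*)\|\le n^{-8}.
\]
Apply \eqref{eq:bern} with $t=CdL$ to $w_i(\theta)\ip{Z_i}u$, for $\theta$ in an $n^{-2}$-net of $\Theta$ and $u$ in a $1/2$-net of the sphere. The map $\Psi$ is $1$-Lipschitz, and $\hat\Psi$ is $CdL/\eps$-Lipschitz when the norm bounds in \eqref{eq:size} hold. So, with probability at least $1-1/n$,
\[
\sup_\Theta\|\hat\Psi-\Psi\|\le C\sqrt{dL/N}.
\]
Comparing $\tilde\theta$ with $\theta^*$ gives $\|\Psi(\tilde\theta)\|\le C\sqrt{dL/N}$. Let $u=\tilde\theta-\theta^*$. By Lemma~\ref{lem:smooth}(d) with $e=tu$,
\[
\ip{\Psi(\tilde\theta)}u=\frac1n\sum_i\int_0^1u^\top\nabla^2G_i(tu)u\,dt\ge\frac{c}{Ks}\Delta_n(\tilde\theta).
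\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:asym}]
In Theorem~\ref{thm:main}, \eqref{eq:drift} follows from Lemma~\ref{lem:smooth}(a) and \eqref{eq:stein}. In Theorem~\ref{thm:asym}, $E_{i-1}Z_i'$ is a subgradient of $\Gamma_i$ at $e_i$, so $\ip{E_{i-1}Z_i'}{e_i}\ge\Gamma_i(e_i)$, and \eqref{eq:drift} follows from Lemma~\ref{lem:smooth}(e).

Work on the event of Lemma~\ref{lem:traj}, and let $u=\hat\theta_k-\theta^*$. Projection onto $\Theta$ does not increase the $V_{k+1}$-distance to $\theta^*$. Thus $\|u\|_{V_{k+1}}\le2$, and \eqref{eq:t1} gives $\|u\|_{V_i}\le3$ for every $i\le k$. Lemma~\ref{lem:smooth} is deterministic, so it applies to this $u$ in every earlier round. By \eqref{eq:t2},
\[
S_1=\sum_{i\le k}\tr(V_i^{-1}H_i)\le\frac{CdL}{\lambda\eta},\qquad
S_2=\sum_{i\le k}u^\top H_iu\le\frac{CL}{\lambda\eta}.
\]
Parts (b), (c) and (d) of Lemma~\ref{lem:smooth} bound $\sum_{i\le k}\Gamma_i(u)$ by $CsS_1$, $Cs\sqrt{S_1S_2}$ and $CKsS_2$, respectively. Since $sL/(\eta n)\le CL^2\sqrt{d/N}$, these are the stated bounds. The bound in expectation follows because $\Delta_n\le2$ on $\Theta$.
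\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Under pure LDP, $\chi^2(Q(\cdot\mid x)\,\|\,Q(\cdot\mid x'))\le(e^\eps-1)^2$. Under Gaussian privacy, Blackwell's theorem shows that the pair is a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\eps,1)$ \citep{DRS}, so the divergence is at most $e^{\eps^2}-1$. Both bounds are at most $3\eps^2$, and they extend to mixtures of inputs by joint convexity. Let $p_0,p_1,p_1'$ be the densities of $QP_0,QP_1,QP_1'$. Then
\[
\KL(QP\,\|\,QP')\le\chi^2(QP\,\|\,QP')\le2q^2\int\frac{(p_1-p_1')^2}{p_0}\le4q^2(3\eps^2+3\eps^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let the covariate be $(1,0)$ for the first half of the users and $(1,1)/\sqrt2$ for the rest. Put $w=(1,-1)/\sqrt2$ and compare $\theta^*=(0,1)$ with $\theta^*=(0,-1)$. The first half of the data has the same law in both cases. In the second half all gradients are orthogonal to $w$. So the whole sequence $(\ip{\theta_i}w)_{i\le n}$ has the same law in both cases, whereas $\ip{\theta^*}w=\mp1/\sqrt2$.
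\end{proof}

For Theorem~\ref{thm:lower}, let $D=\lfloor d/2\rfloor$ and write $\theta=(\theta',\theta'')\in\R^D\times\R^D$, ignoring one coordinate if $d$ is odd. Let $\mathcal Z$ consist of the first cohort's messages and the server's randomness. Each cohort has weight at least $1/3$ in $\Delta_n$. It suffices to bound the risk averaged over a random stream.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
The construction follows the pattern of reductions from the indexing problem, as used for streaming optimization by \citet{Andoni}. Let $A$ be a $D\times D$ matrix of independent uniform entries $\pm D^{-1/2}$, with rows $A_j$. Let $k$ be uniform on $\{1,\dots,D\}$ and independent of $A$. With $\mathbf e_j$ the standard basis vectors, set
\[
\theta^*=\tfrac12(A\mathbf e_k,\mathbf e_k),\qquad a_j=(\mathbf e_j,-A_j)/\sqrt2,\qquad q=\frac{D^{3/2}}{40\sqrt N}\le\frac12 .
\]
In the first cohort, the covariate equals each $a_j$ with probability $q/D$ and is $0$ otherwise. In the second it is $(0,v)$, with $v$ uniform on the unit sphere of $\R^D$. The response is $\ip a{\theta^*}$ plus an independent error, and $f=|b-\ip a\theta|$.

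For (a) the error is uniform on $[-1,1]$, so the nonzero profile is $\gamma(t)=t^2/2$ for $|t|\le1$. For (b) the error is $0$, so $\gamma(t)=|t|$. The stated conditions hold in each case. Since $\ip{a_j}{\theta^*}=0$, the law of the first cohort depends only on $A$. The law of the second depends only on $k$.

Changing the row $A_j$ changes a mixture component of weight $q/D$. By Proposition~\ref{prop:kl} and the chain rule, the resulting laws of $\mathcal Z$ have divergence at most $24Nq^2/D^2$. This also bounds $I(A_j;\mathcal Z\mid A_{-j})$, where $A_{-j}$ denotes the other rows. By independence of the entries,
\[
\frac1{D^2}\sum_{j,l}I(A_{jl};\mathcal Z)\le\frac{I(A;\mathcal Z)}{D^2}\le\frac1{D^2}\sum_jI(A_j;\mathcal Z\mid A_{-j})\le\frac{24Nq^2}{D^3}\le0.02 .
\]
Given $(\mathcal Z,k)$, the estimate is independent of $A$. Use the sign of $\hat\theta_j'$ to guess the sign of $A_{jk}$, breaking ties arbitrarily. By Pinsker's and Jensen's inequalities, the expected fraction of wrong guesses is at least $1/2-\sqrt{0.02/2}=0.4$. So with probability at least $1/4$, at least $D/5$ guesses are wrong.

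The standard bound $E\|A\|\le C$ gives a constant $C_1$ with $\Pr(\|A\|>C_1)\le1/8$. Put $u=\hat\theta-\theta^*$. With probability at least $1/8$, we have $\|A\|\le C_1$ and $|u_j'|\ge1/(2\sqrt D)$ for at least $D/5$ indices. On this event there are two cases.

If $\|u''\|\le1/(13C_1)$, then at most $D/10$ indices have $|\ip{A_j}{u''}|\ge1/(4\sqrt D)$. Hence $|\ip{a_j}u|\ge c/\sqrt D$ for at least $D/10$ indices, and the excess risk on the first cohort is at least $cq\,\gamma(c/\sqrt D)$.

If $\|u''\|>1/(13C_1)$, then the Paley--Zygmund inequality gives $|\ip v{u''}|\ge c/\sqrt D$ with probability at least $c$ over $v$. The excess risk on the second cohort is then at least $c\,\gamma(c/\sqrt D)$.

Thus $E\Delta_n(\hat\theta)\ge cq\,\gamma(c/\sqrt D)$. This is at least $c\sqrt{D/N}$ in case (a) and $cD/\sqrt N$ in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We add a direction that is hidden by concentration of measure, a device that goes back to \citet{Nem}. Let $\beta^2=2\log(64n)/D$. If $\beta>1$, then $d\le CL$ and the claim follows from (b). So assume $\beta\le1$, which implies $D\ge10$.

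Let $A$ be Haar distributed on $SO(D)$, and let $p$ be an independent uniform unit vector. For a small constant $c_1$, put
\[
\theta^*=\tfrac12(Ap,p),\qquad R(\theta)=\theta'-A\theta'',\qquad q=\frac{c_1D}{\beta\sqrt N}\le\frac12,
\]
and let $M(\theta)=\max\{|\ip{Ap}{R(\theta)}|,\ \beta\|R(\theta)\|\}$. A user in the first cohort has loss
\[
\tfrac14\|R(\theta)\|\ \text{ with probability }q\beta,\qquad
\tfrac14\{M(\theta)-\beta\|R(\theta)\|\}\ \text{ with probability }q,
\]
and loss $0$ otherwise. Gradients are formed from the minimum-norm subgradients of $M$ and $\|R\|$, and have norm at most $1$. The expected loss is $qM/4$. It is convex, and it is symmetric about $\theta^*$ because $R(\theta^*)=0$. Every user in the second cohort has loss $\|\theta''-p/2\|$. So Conditions~\ref{c:static} and~\ref{c:sym} hold. Since $\ip{Ap}{R(\theta)}=\ip{Ap}{\theta'}-\ip p{\theta''}$,
\begin{equation}\label{eq:corr}
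\Delta_n(\hat\theta)\ge\frac q{12}\Big(\frac12-\ip{Ap}{\hat\theta'}\Big).
\end{equation}

Consider an auxiliary experiment in which the loss that has probability $q$ is replaced by $0$. There, $A$, $\mathcal Z$ and the queries to the first cohort are jointly independent of $p$. The replaced loss has zero gradient at $\theta_i$ unless $R(\theta_i)\ne0$ and $|\ip p{A^\top R(\theta_i)}|\ge\beta\|R(\theta_i)\|$. By the bound on spherical caps, this occurs for some query with probability at most $2n\exp(-D\beta^2/2)=1/32$. Because the protocol is first-order, the two experiments can be coupled to give the same $\hat\theta$ outside this event. Their values of $E\ip{Ap}{\hat\theta'}$ therefore differ by at most $1/16$.

In the auxiliary experiment, Proposition~\ref{prop:kl} and the chain rule give
\[
I(A;\mathcal Z)\le24N(q\beta)^2=24c_1^2D^2.
\]
Concentration on $SO(D)$ \citep[Chapter~5]{Meckes} gives $E\exp\{\tr(W^\top A)\}\le\exp(C\|W\|_F^2/D)$ for every matrix $W$. Let $\bar A=E(A\mid\mathcal Z)$. Apply the Donsker--Varadhan inequality to the posterior of $A$, with $W$ a small constant multiple of $D\bar A$, and average over $\mathcal Z$. This yields $E\|\bar A\|_F^2\le CI(A;\mathcal Z)/D$. Given $(\mathcal Z,p)$, the estimate is independent of $A$, and $\|\hat\theta'\|\le1$. Hence
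\[
E\ip{Ap}{\hat\theta'}\le E\|\bar Ap\|\le\big(E\|\bar A\|_F^2/D\big)^{1/2}\le Cc_1\le\tfrac3{16}
\]
for small $c_1$. In the original experiment this expectation is at most $1/4$, and \eqref{eq:corr} gives $E\Delta_n(\hat\theta)\ge q/48\ge c\,d^{3/2}/\sqrt{NL}$.
\end{proof}

\begin{remark}
In this construction one individual loss is not convex, although the expected loss is. If the gradient is released through the Gaussian randomizer $Z=g+2\zeta/\eps$, the bound also holds with convex individual losses. Give every user in the first cohort the loss $qM/4$, and use $q\beta\|R\|/4$ in the auxiliary experiment. Each message then has divergence at most $\eps^2(q\beta)^2/8$ from pure noise, and the rest of the proof is unchanged.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $(p,w)$ be a uniformly random orthonormal pair in $\R^d$. Put $v=(p-w)/\sqrt2$ and $\theta^*=(p+w)/2$. The two cohorts have the losses
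\[
\max\{0,\ \|\theta\|-1,\ |\ip v\theta|-0.1\}\qquad\text{and}\qquad|\ip p\theta-1/2|,
\]
with minimum-norm subgradients. Both vanish at $\theta^*$, and their sum is at least $1/4-\ip w\theta/\sqrt2$.

The third term of the maximum is strictly inactive whenever $|\ip v\theta|\le\|\theta\|/20$. As in the previous proof, the experiment can be coupled with one in which this term is deleted, with failure probability at most $2ne^{-d/800}$. In that experiment $\hat\theta$ is independent of $w$ given $p$, so $E\ip w{\hat\theta}=0$. In the original experiment we therefore have $E\ip w{\hat\theta}\le4ne^{-d/800}$, and $E\Delta_n(\hat\theta)\ge(1/4-3ne^{-d/800})/3$.
\end{proof}

\end{document}
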